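# When a Perfect Judge Is Not Enough: An exp(Θ(√H)) Barrier for First-Error Rewards in Tabular GRPO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise Guided Policy Optimization (SGPO) scores an incorrect response by the position of its first error. It provably accelerates Group Relative Policy Optimization (GRPO) on a two-step problem with one solution. We study what this feedback achieves on long problems with many solutions, in the same model: two actions per step, one softmax per prefix, uniform initialization and plain gradient steps. Prepend to any task $m$ steps at which both actions are valid. We prove that every method whose response weights depend only on first-error positions, and are bounded in total per update, then needs $\exp(\Omega(\sqrt m))$ responses to raise its accuracy by a constant. This holds for a perfect judge, any reward shape and any group size. The exponent is sharp. On an explicit task of horizon $H=2m$, SGPO with groups of two, a small constant step size and a suitable threshold on partial credit succeeds after $\exp(O(\sqrt H))$ responses, while GRPO and the population dynamics of SGPO need exponential time. Finally, the barrier can be removed with no further supervision. With a perfect judge, groups of two and a small constant step size, ranking valid prefixes lexicographically gives expected average error $O(H\log T/T)$ over $T$ iterations on every task.

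## 1 Introduction

Reinforcement learning from verifiable rewards is a standard way to train reasoning models, and GRPO is among its most widely used algorithms (Shao et al., 2024; Guo et al., 2025). GRPO learns by comparing responses to the same prompt, so it learns nothing from a group in which every response is wrong. Chen et al. (2025) proposed SGPO to use such groups. A judge locates the first error in each response, and the response earns partial credit for the steps before it. They proved that SGPO outperforms GRPO at the population level on a problem with two steps, two actions and one solution, and they left general horizons open.

The question behind that theorem is whether first-error feedback makes long reasoning problems efficiently learnable. Recent theory is encouraging. Process rewards remove the exponential dependence on the horizon for variants of policy gradient when the correct response is unique (Mousavi-Hosseini and Erdogdu, 2026). Rewards for partial progress can also improve the signal-to-noise ratio exponentially (Fu et al., 2026).

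Real problems have many correct responses, because an argument can be worded and ordered in many ways. A good judge accepts all of them. We show that this alone can make learning superpolynomially slow. Suppose that the first $m$ steps of a response are free, meaning that both actions are valid at each of them. The policy then spreads over $2^m$ openings. It must return to an opening before it can benefit from what it learned there, and until it does, the judge gives it no reason to prefer one opening to another.

Only sampling noise breaks this symmetry, and we determine how fast. A prefix that receives $n$ updates of constant size usually sends almost all of them to one child. With probability of order $1/\log n$, however, its preference reverses late in training and its visits are split. Along a response, $\log n$ therefore falls by about $1/\log n$ per step. After $N$ updates, the policy has settled on only about $(\log N)^2$ steps.

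**Contribution.** All results concern tabular softmax policies with two actions, uniform initialization and plain gradient steps.

1. We prove an $\exp(\Omega(\sqrt m))$ lower bound for every task padded with $m$ free steps (Theorem 3.1). It applies to every rule that computes bounded response weights from first-error positions, however adaptively. Improving the accuracy of the judge or reshaping its score cannot avoid it.
2. We prove a matching upper bound for a thresholded form of SGPO on an explicit task (Theorem 3.3). The population dynamics of the same algorithm take exponential time, so sampling noise gives a superpolynomial speedup.
3. We give a reward, computed from the same perfect judge, that learns every task to any fixed accuracy in $O(H\log H)$ iterations with groups of two (Theorem 3.5).

The table lists the cost of reaching accuracy $0.9$ on the task with $H/2$ free steps followed by $H/2$ steps with one valid action, at a constant step size.

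| Method | Cost |
|---|---|
| GRPO | $2^{\Omega(H)}$ responses |
| Population dynamics of SGPO | $2^{\Omega(H)}$ iterations |
| Every bounded first-error rule | $\exp(\Omega(\sqrt H))$ responses |
| SGPO with a threshold | $\exp(O(\sqrt H))$ responses |
| Lexicographic reward | $O(H\log H)$ responses |

To our knowledge, neither the lower bound nor the matching upper bound was known. Appendix A discusses earlier work.

## 2 Preliminaries and Technical Background

**Reasoning tasks.** We fix a prompt. A response is a string $y=(a_1,\dots,a_H)\in\{0,1\}^H$, and a *task* is a nonempty set $\mathcal Y$ of correct responses. A prefix is *valid* if it extends to a correct response. The *depth* $L(y)$ is the length of the longest valid prefix of $y$, so $y$ is correct exactly when $L(y)=H$. A *perfect judge* reports $L(y)$. The reasoning trajectory score of Chen et al. (2025) is then $L(y)/H$.

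**Policy optimization.** Every prefix $u$ with $|u|<H$ has a logit $z_u$, initially zero. The next action is $1$ with probability $\sigma(z_u)$, where $\sigma(z)=1/(1+e^{-z})$. We write $\pi(u)$ for the probability that a response begins with $u$, and $J(\pi)=\pi(\mathcal Y)$ for the accuracy. Iteration $t$ draws independent responses $y^1,\dots,y^G$ from $\pi_t$, assigns weights $w_1,\dots,w_G$, and performs the update

$$
z_u\leftarrow z_u+\sum_{i:\ y^i\text{ begins with }u}w_i\big(a^i_{|u|+1}-\sigma(z_u)\big). \tag{1}
$$

GRPO and SGPO take $w_i$ proportional to the advantage $A_i=(r_i-\operatorname{mean}(r))/\operatorname{std}(r)$, with $A_i=0$ when all rewards agree. GRPO uses $r=\mathbf 1\{L=H\}$, and SGPO uses an increasing function of $L$. In the normalization of Chen et al. (2025), step size $\eta$ gives $w_i=2\eta A_i/(GH)$, and hence $\sum_i|w_i|\le 2\eta/H$.

When $G=2$, as in their theorem, the response with the higher reward receives weight $+w$ and the other receives $-w$. We call them the *winner* and the *loser*, and we call $w$ the step size. A tie gives no update. The *population dynamics* replace the increment in (1) by its expectation.

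**First-error rules.** A *first-error rule with budget $B$* is any method of the form (1) with the following properties. Each group size is a function of the depths of earlier responses and an independent random seed. The weights are functions of this information and the depths in the current group. In every iteration, $\sum_i|w_i|\le B$.

**Remark 2.1.** This class contains GRPO, SGPO with any choice of its sigmoid parameters, and the variant that consults the judge only in all-negative groups. It allows other baselines, bounded step-size schedules, judges whose reports are noisy functions of $L$, and majority votes among such judges. It does not include momentum, adaptive preconditioning or regularization terms.

## 3 Main Results

We first prove the lower bound, then show that it is attained, and finally give a reward that avoids it. The technical lemmas are in Appendix B.

### 3.1 A Barrier for Every First-Error Rule

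**Theorem 3.1.** *For every $B\ge1$ there are constants $c,C>0$ with the following property. Let $m,n\ge1$, let $\mathcal Y_0\subseteq\{0,1\}^n$ be any task, and run any first-error rule with budget $B$ on $\{0,1\}^m\times\mathcal Y_0$. For every $N\ge2$ and $\varepsilon>0$, the probability that some iterate obtained from at most $N$ responses satisfies $J(\pi_t)>J(\pi_0)+\varepsilon$ is at most*

$$
\frac{CN^2}{\varepsilon}\exp\Big(-\frac{cm}{\log N}\Big).
$$

*In particular, this probability is at most $C\varepsilon^{-1}e^{-\sqrt{cm}}$ when $N\le e^{\sqrt{cm}/2}$.*

*Proof.* Call the first $m$ actions of a response its *opening*. A *repeat* occurs if two sampled responses have the same opening. Stop the rule just before the iteration that would exceed $N$ responses, and draw one more response with weight zero.

*Step 1: improvement leads to a repeat.* All logits below an opening that has never been sampled are zero. Thus $J(\pi_t)-J(\pi_0)$ is at most the probability under $\pi_t$ of the openings already sampled. At the first $t$ with $J(\pi_t)>J(\pi_0)+\varepsilon$, the next response creates a repeat with conditional probability at least $\varepsilon$. It therefore suffices to prove

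$$
\mathbb P(\text{repeat})\le CN^2\exp(-cm/\log N). \tag{2}
$$

*Step 2: before a repeat, the weights carry no information about the openings.* While all openings are distinct, each response is completed by the uniform policy. Its depth then has a fixed distribution, independent of the openings and of the other depths. Consider a modified process in which all depths are drawn independently from this distribution. It can be coupled to agree with the true process until the first repeat, so it is enough to prove (2) for the modified process.

Condition on the seed and on all depths. The group sizes and weights are now deterministic. Generate each action from its own independent uniform variable, and let $\mathcal G_h$ be generated by the variables for the first $h$ actions of all responses. By (1), these first $h$ actions are $\mathcal G_h$-measurable. Given $\mathcal G_h$, each prefix $u$ of length $h<m$ therefore receives a fixed schedule of weights. Its logit evolves as a *neutral node* in the sense of Appendix B.

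Let $M_u\le B^2N$ be the sum of the squared weights of all responses that begin with $u$. Call $u$ *heavy* if $M_u\ge M_*$, where $M_*$ is the constant in Lemma B.2. A child of a prefix that is not heavy is not heavy.

*Step 3: heavy prefixes die out.* Let $W_h$ be the sum of $M_u^2$ over heavy prefixes of length $h$. Since $M_u=M_{u0}+M_{u1}$, we have

$$
M_{u0}^2+M_{u1}^2\le M_u^2-M_u\min\{M_{u0},M_{u1}\}.
$$

Lemma B.2 then gives $\mathbb E[W_{h+1}\mid\mathcal G_h]\le \exp(-c_0/\log(B^2N))\,W_h$. With $h_0=\lfloor m/2\rfloor$, Markov's inequality yields

$$
\mathbb P(W_{h_0}>0)\le B^4N^2\exp\big(-c_0h_0/\log(B^2N)\big). \tag{3}
$$

*Step 4: the remaining pairs separate.* Suppose two responses share a prefix $u$ of length $h<m$ that is not heavy. Let $z$ be the logit at $u$ when the later of the two is drawn. Its next action differs from that of the earlier response with conditional probability at least $e^{-|z|}/2$. This also holds if they belong to the same group. By Jensen's inequality and Lemma B.1, given $\mathcal G_h$ they separate with probability at least

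$$
c_1=\frac{1}{2e^B(1+M_*)}.
$$

On the event $W_{h_0}=0$, the expected number of pairs that share a prefix thus shrinks by a factor $1-c_1$ at every later level. Hence

$$
\mathbb P(\text{repeat},\ W_{h_0}=0)\le N^2(1-c_1)^{m-h_0}.
$$

Together with (3), this proves (2). ∎

**Remark 3.2.** The proof uses only two features of the setting. The depth under the uniform policy has the same distribution below every opening, and the first $m$ actions of a response share one weight. Thus the correct continuation may differ from one opening to another. The weights on later actions may also be arbitrary, which covers schemes that reward the valid prefix uniformly and treat the erroneous part separately.

### 3.2 Sampling Noise Attains the Barrier

Consider the task $\mathcal Y_m=\{0,1\}^m\times\{1^m\}$, with $H=2m$. The reward of Chen et al. (2025) has a soft threshold below which little credit is given. We use a hard threshold:

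$$
r_k(y)=\frac{L(y)}{H}\,\mathbf 1\{L(y)\ge m+k\}. \tag{4}
$$

SGPO with this reward is a first-error rule.

**Theorem 3.3.** *Fix $w\in(0,1/4]$ and $\delta\in(0,1)$. There is a constant $C$ such that the following statements hold on $\mathcal Y_m$ for all sufficiently large $m$, with $k=\lceil C\sqrt m\rceil$.*

*(i) With probability at least $1-\delta$, SGPO with $G=2$, step size $w$ and reward $r_k$ reaches accuracy $1-\delta$ within $4^k=\exp(O(\sqrt H))$ iterations.*

*(ii) For every reward that is a function of $L$, the population dynamics with $G=2$ and step size $w$ satisfy $J(\pi_t)\le(3/4)^m$ for all $t\le2^m/(2w)$.*

*(iii) GRPO makes no update during its first $N$ responses with probability at least $1-N2^{-m}$.*

The difficulty in (i) is that rewards stop being independent of openings just when the policy begins to repeat itself. The threshold resolves this. A single win raises the probability of $k$ consecutive actions, which is enough to turn a rare opening into the main source of rewarded responses.

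*Proof.* To show (i), we compare SGPO with the *pair process* on openings. At step $r$, this process draws $v_r,v_r'$ independently from its current policy and applies (1) with weights $+w,-w$. Apply Lemma B.3 with failure probability $\delta/2$ to obtain $T=\lceil e^{C_1\sqrt m}\rceil$ and $C_2\ge3$. Define

$$
\rho=T^{-C_2-2},\qquad 
e^\gamma=\min\Big\{2\sigma(w/2),\ \frac{\sigma(w/2+w\sigma(-w/2))}{\sigma(w/2)}\Big\}>1.
$$

Choose $C$ so large that, for large $m$,

$$
e^{-\gamma k}\le\rho/T,\qquad \sigma(1/8)^k\le T^{-4},\qquad 2^k\ge T^2/\rho. \tag{5}
$$

A response *passes* if its depth is at least $m+k$. An iteration is *active* if some response passes. Other iterations leave the policy unchanged.

*Step 1: one active iteration.* Call a state *clean* if every opening has probability at most $T^{-4}$, at most $T$ updates have occurred, and each opening has been used by at most one response of nonzero weight. In a clean state, an opening is *won* or *lost* according to the sign of that weight, and is otherwise *fresh*.

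The conditional probability of passing is $2^{-k}$ at a fresh opening and $\sigma(w/2)^k$ at a won opening. It is at most $2\cdot2^{-k}$ at a lost opening, because penalizing a response raises the probability of at most one action on the correct continuation. By (5), all three values are at most $T^{-4}$. Put

$$
x_v=2^k\pi(v1^k),\qquad Z=\sum_vx_v,\qquad X=\sum_{v\text{ won}}x_v.
$$

Fresh openings have $x_v=\pi(v)$ and total probability at least $1-2T^{-3}$. Lost openings have $x_v\le2\pi(v)$. Hence $|Z-X-1|\le2T^{-3}$.

Condition on the iteration being active. Both responses pass with probability at most $T^{-4}$. If exactly one passes, the winner's opening has law $x_v/Z$. The loser's opening is independent of it, with law $\pi$ conditioned on not passing. Up to total variation distance $O(T^{-3})$, the two openings can therefore be generated as follows.

- Draw $v,v'$ independently from $\pi$, and toss a coin with heads probability $X/Z$.
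- The loser uses $v'$.
- On tails, the winner uses $v$. On heads, it uses a won opening $\bar v$, chosen with probability $x_{\bar v}/X$.

Moreover, $v$ and $v'$ are fresh and distinct except with probability $O(T^{-3})$.

*Step 2: one opening becomes dominant.* At the $r$-th active iteration, take $(v,v')=(v_r,v'_r)$ from the pair process. While all coins show tails and no exceptional event occurs, the two processes have the same policy on openings. We maintain the coupling while the state is clean, and stop at the first $r$ for which the coin shows heads or $v_r$ has current probability at least $T^{-C_2}$. By Lemma B.3, with probability at least $1-\delta/2-O(T^{-2})$ we stop at some $r\le T$ whose iteration starts in a clean state.

We exclude two more events at each active iteration. The first is that the coin shows heads and selects an opening with $x_{\bar v}/Z<\rho$. This has probability at most $T\rho$. The second is that the coin shows tails while $Z>T^2$. This has probability at most $2T^{-2}$. Their total probability over $T$ active iterations is $O(1/T)$.

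Let $v^\star$ be the winner's opening at the stopping iteration. In both cases, $x_{v^\star}/Z\ge\rho$ before the update. The opening $v^\star$ is fresh or won, and the loser uses a different opening. Thus the update multiplies each of the $k$ action probabilities between $v^\star$ and $v^\star1^k$ by at least $e^\gamma$. By Lemma B.4, the bound $Z\ge1/2$ and (5), the updated policy satisfies

$$
P_0:=\pi(v^\star1^k)\ge\rho\,2^{-k-1},\qquad 
\sum_{v\ne v^\star}\frac{\pi(v1^k)}{\pi(v^\star1^k)}\le\frac{e^{-\gamma k}}{\rho}\le\frac1T. \tag{6}
$$

The last $m-k$ logits along $y^\star=v^\star1^m$ have been updated at most twice, so each is at least $-2w$.

In a clean state, an iteration is active with probability at least $Z2^{-k}\ge2^{-k-1}$. This phase therefore has expected length at most $T2^{k+1}$. By (5) and Markov's inequality, it lasts at most $4^k/2$ iterations with probability $1-o(1)$.

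*Step 3: the dominant opening is completed.* Restart the clock at the state (6). Write $P_t=\pi_t(v^\star1^k)$ and $J_t^\star=\pi_t(y^\star)$. An *intrusion* is a passing response whose opening is not $v^\star$.

Until the first intrusion, the logits along $y^\star$ follow the chain process of Lemma B.5 with $D=m+k$. During this time, Lemma B.4 preserves the second bound in (6). An intrusion in iteration $t$ then has conditional probability at most $2P_t/T$.

Let $t_1=\lceil m^2/P_0\rceil$. By (5) and (6), $t_1\le4^k/2$. We use the inequality $\log(1+t_1e^{-z})\le\log(1+t_1)-\log\sigma(z)$ and the bound $-\log J_0^\star=O(m)$. For the chain process, Lemma B.5 gives

$$
\sum_{t<t_1}\mathbb E[P_t(1-J_t^\star)]=O(m^{3/2}).
$$

Let $\tau$ be the first time at which this process has $J_t^\star\ge1-\delta$. Then $\mathbb E\sum_{t<\min\{\tau,t_1\}}P_t=O(m^{3/2})$. Since $P_t\ge P_0$, it follows that $\mathbb P(\tau\ge t_1)=O(m^{-1/2})$. It also follows that an intrusion occurs before time $\min\{\tau,t_1\}$ with probability $O(m^{3/2}/T)$. The total failure probability is at most $\delta/2+o(1)$, which proves (i).

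To show (ii), suppose that the logits of the first $m$ steps are zero and that the policy is the same below every opening. Depths are then independent of openings. The expected update vanishes on the first $m$ steps and is the same below every opening, so both properties persist by induction. Every opening thus has probability $2^{-m}$, and every later logit moves by at most $2w2^{-m}$ per iteration. For $t\le2^m/(2w)$, all logits are at most $1$, and $J(\pi_t)\le\sigma(1)^m\le(3/4)^m$.

To show (iii), note that GRPO keeps the uniform policy until it samples a correct response. Under that policy, each response is correct with probability $2^{-m}$. ∎

**Remark 3.4.** By Theorems 3.1 and 3.3, the best first-error rule with a fixed budget $B\ge1$ needs $\exp(\Theta(\sqrt H))$ responses on $\mathcal Y_m$. Parts (i) and (ii) also show that population dynamics can misdescribe sampled training at long horizons. Here the policy must lose entropy in order to learn, and the expected gradient does not cause that loss.

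### 3.3 Removing the Barrier

A first-error rule treats all valid prefixes of a given length alike. We now break these ties in a fixed order by setting

$$
r_{\rm lex}(y)=\sum_{h=1}^{L(y)}(1+a_h)\,3^{-h}. \tag{7}
$$

This reward is computed from the response and its first-error position. The learner needs no reference solution.

**Theorem 3.5.** *Suppose that the judge is perfect, $G=2$ and $w\in(0,1/4]$. For every task $\mathcal Y\subseteq\{0,1\}^H$ and every $T\ge1$, the update (1) with standardized rewards $r_{\rm lex}$ satisfies*

$$
\frac1T\sum_{t<T}\mathbb E[1-J(\pi_t)]\le\frac{3H\,(1+\log(1+T))}{wT}.
$$

*Proof.* Let $y^\star$ be the lexicographically largest correct response, and let $\ell(y)$ be the length of the common prefix of $y$ and $y^\star$. We claim that $\ell(y)>\ell(y')$ implies $r_{\rm lex}(y)>r_{\rm lex}(y')$.

Put $h=\ell(y')+1$. The two rewards have the same first $h-1$ ternary digits. If action $h$ of $y^\star$ is $1$, then digit $h$ is $2$ for $y$ and at most $1$ for $y'$. If it is $0$, maximality of $y^\star$ implies that action $1$ is invalid there. Digit $h$ is then $1$ for $y$ and $0$ for $y'$. The later digits contribute less than $3^{-h}$, which proves the claim.

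If $\ell(y)=\ell(y')$, the two responses take the same actions at all prefixes of $y^\star$ that they visit, so their updates cancel there. Hence the logits along $y^\star$ follow the chain process of Lemma B.5 with $D=0$. In that case $P_t=1$, and the result follows from $J(\pi_t)\ge\pi_t(y^\star)$. ∎

**Remark 3.6.** Lemma B.5 gives the same bound for SGPO with a strictly increasing reward when the solution is unique. Thus SGPO learns $\{1^H\}$ in $O(H\log H)$ iterations but needs $\exp(\Omega(\sqrt H))$ on its superset $\mathcal Y_m$. Accepting more correct responses makes the problem superpolynomially harder for the same algorithm.

### 3.4 Discussions

The results have three limits. First, they concern tabular policies with two actions. A network that represents equivalent prefixes by similar features may avoid the barrier.

Second, the matching upper bound is for one family of tasks and uses a threshold that depends on $m$. We do not prove it for a strictly increasing reward. We also do not exclude that other tasks are harder still for first-error rules.

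Third, the lexicographic reward concentrates the policy on one solution and can rank a correct response below an incorrect one. Its guarantee assumes a perfect judge. Its role is to show that the judge supplies enough information, and that the loss occurs when a response is scored by its depth alone.

## 4 Conclusion

For tabular policies with two actions, first-error feedback does not by itself make long reasoning problems efficiently learnable by bounded GRPO-style updates. A stretch of $m$ free choices costs every such first-error rule $\exp(\Omega(\sqrt m))$ responses, and a thresholded form of SGPO attains this exponent on an explicit task. A consistent preference among valid prefixes restores nearly linear learning time on all tasks. Natural next steps are to treat larger vocabularies and shared features, and to find ways of breaking ties that tolerate judge errors and preserve several solutions.

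## Appendix A. Related Works

**Process and first-error rewards.** Step-level supervision was studied by Lightman et al. (2024), and first-error feedback is used by Chen et al. (2025), Liu et al. (2026) and Han et al. (2026). Liu et al. also compare the sample complexity of sparse and dense rewards on a reasoning tree. Mousavi-Hosseini and Erdogdu (2026) analyze linear autoregressive policies under a margin condition and a unique correct response. Their exponential barrier for post-training concerns outcome rewards and is alleviated by process rewards. Theorem 3.1 holds when the process reward is already perfect.

**Slow convergence of policy gradient.** Li et al. (2021) construct Markov decision processes on which exact softmax policy gradient is exponentially slow. Shang et al. (2026) show that partial credit can stall a policy on mediocre outputs. On $\mathcal Y_m$ the reward never favors an invalid action, and the delay comes from symmetry among valid ones. The matching bounds concern the sampled algorithm, whose rate differs from that of exact gradients.

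**Sampling noise and loss of diversity.** Rad et al. (2026) relate the sampling noise of GRPO to genetic drift, and Lochab et al. (2026) study its tendency to concentrate on a few correct solutions. In evolutionary computation, Doerr and Zheng (2020) give sharp bounds on genetic drift for product distributions. There every coordinate takes part in every iteration. In an autoregressive tree, a prefix is updated only when its ancestors select it, and this nesting produces the exponent $1/2$.

**Borrowed ideas.** The two-response update resembles the compact genetic algorithm (Harik et al., 1999). With a unique solution, $L$ is the LeadingOnes benchmark, and (7) resembles the binary-value benchmark (see Droste et al., 2002). Exponential moments of logits, and regret bounds derived from logit growth, are standard in the analysis of gradient bandits (Baudry et al., 2025; Lattimore, 2026). We use these techniques in the upper bound of Lemma B.1 and in Lemma B.5.

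## Appendix B. Missing Proofs

We begin with a single prefix whose weights do not depend on its actions. Fix $B\ge1$. A *neutral node* starts at $z_0=0$ and runs for finitely many rounds. Round $t$ has deterministic weights with $\sum_i|w_{t,i}|\le B$. It draws independent Bernoulli actions $a_{t,i}$ with mean $\sigma(z_t)$ and sets

$$
z_{t+1}=z_t+\Delta_t,\qquad \Delta_t=\sum_iw_{t,i}\big(a_{t,i}-\sigma(z_t)\big).
$$

The *mass* of a draw is its squared weight. Write $\mu_t=\sum_iw_{t,i}^2\le B^2$, $M_t=\sum_{s<t}\mu_s$ and $\lambda_t=\log(1+M_t)$. With $\mathbb E_t$ denoting expectation given the past,

$$
|\Delta_t|\le B,\qquad \mathbb E_t\Delta_t=0,\qquad \mathbb E_t\Delta_t^2=\frac{\mu_t}{2+2\cosh z_t}\ge\frac{\mu_te^{-|z_t|}}4. \tag{8}
$$

In the next two lemmas, all constants depend only on $B$. The first locates $|z_t|$ up to an additive constant, uniformly over the weights.

**Lemma B.1.** *For every $t$, we have $\mathbb Ee^{|z_t|}\le e^B(1+M_t)$ and $\mathbb E\big||z_t|-\lambda_t\big|=O(1)$.*

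*Proof.* Taylor's theorem and (8) give

$$
\mathbb E_t\cosh z_{t+1}-\cosh z_t\le\tfrac12e^B\cosh(z_t)\,\mathbb E_t\Delta_t^2\le e^B\mu_t/4.
$$

Summing and using $e^{|z|}\le2\cosh z$ proves the first claim. It implies $\mathbb E(|z_t|-\lambda_t)^+\le e^B$, so it remains to show that $\mathbb E|z_t|\ge\lambda_t-O(1)$.

For $R\ge1$, define

$$
g(z,R)=\begin{cases}\log R-1+e^{|z|}/R,& e^{|z|}\le R,\\ |z|,& e^{|z|}>R.\end{cases}
$$

This function is convex in $z$, with $g(z,1)=|z|$ and $g(0,R)\ge\log R-1$. Its derivative $\partial_Rg=(1-e^{|z|}/R)^+/R$ is continuous, and $\partial_R^2g\le R^{-2}$ wherever it exists. Thus, for $d\ge0$,

$$
g(z,R+d)\le g(z,R)+d\,\partial_Rg(z,R)+\frac{d^2}{2R^2}. \tag{9}
$$

Set $\kappa=1/(8eB^2)$. We claim that

$$
\mathbb E_s\,g(z_{s+1},R)\ge g(z_s,R)+\kappa\mu_s\,\partial_Rg(z_s,R). \tag{10}
$$

If $|z_s|\ge\log R$, this is Jensen's inequality. Otherwise let $x=\min\{1,\log R-|z_s|\}$. On $(z_s-x,z_s+x)$, the function $g(\cdot,R)$ is strongly convex with modulus $b=e^{|z_s|-1}/R$. At $z_s+\Delta_s$, it therefore exceeds a supporting line at $z_s$ by at least

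$$
\frac b2|\Delta_s|\min\{|\Delta_s|,x\}\ge\frac{bx}{2B}\Delta_s^2.
$$

By (8), the expected excess is at least $\mu_sx/(8eBR)$. Since $\partial_Rg(z_s,R)\le x/R$, (10) follows.

Now fix $t$. For $s\le t$, let $R_s=1+\kappa(M_t-M_s)$, and for $s<t$, let $d_s=R_s-R_{s+1}=\kappa\mu_s\le1$. By (9) and (10),

$$
\mathbb E_s\,g(z_{s+1},R_{s+1})-g(z_s,R_s)\ge-\frac{d_s^2}{2R_{s+1}^2}\ge-\Big(\frac1{R_{s+1}}-\frac1{R_s}\Big),
$$

where the last step uses $d_s\le1$ and $R_s\le2R_{s+1}$. Summing over $s<t$ gives $\mathbb E|z_t|\ge\log(1+\kappa M_t)-2\ge\lambda_t+\log\kappa-2$. ∎

The second lemma is the source of both sides of the $\sqrt H$ law. Let $M$ be the total mass of all draws, and let $M^{(a)}$ be the mass of the draws with action $a$.

**Lemma B.2.** *There are $M_*\ge3$ and $c_0,C_0>0$ such that every neutral node with $M\ge M_*$ satisfies*

$$
\frac{c_0M}{\log M}\le\mathbb E\min\{M^{(0)},M^{(1)}\}\le\frac{C_0M}{\log M}.
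$$

*Proof.* Let $a$ be a draw in round $s$, put $\xi=2a-1$, and take $t>s$. We have $\mathbb E_s\xi=\tanh(z_s/2)$ and $0\le|z|-z\tanh(z/2)\le1$. The martingale property and Lemma B.1 give

$$
\mathbb E[\xi z_t]=\mathbb E[\xi z_{s+1}]=\mathbb E|z_s|+O(1)=\lambda_s+O(1).
$$

Also $|z_t|-\xi z_t=2|z_t|\mathbf 1\{\xi z_t\le0\}$. Take expectations, and use Lemma B.1 to replace $|z_t|$ by $\lambda_t$ on both sides. For some constant $C'$, we obtain

$$
\big|\,2\lambda_t\,\mathbb P(\xi z_t\le0)-(\lambda_t-\lambda_s)\,\big|\le C'. \tag{11}
$$

For the lower bound, put $\epsilon=e^{-C'-3}$ and $\lambda=\log(1+M)$. Call round $s$ *early* if $M_s\le\epsilon M$, and round $t$ *late* if $M_t\ge M/2$. Early rounds have total mass at least $\epsilon M$. If $M_*$ is large, late rounds have total mass at least $M/2-B^2\ge M/4$, and $\lambda_t-\lambda_s\ge C'+1$ for every early $s$ and late $t$.

For such a pair, (11) gives $\mathbb P(\xi z_t\le0)\ge1/(2\lambda)$. On this event, a draw in round $t$ differs from $a$ with conditional probability at least $1/2$. Summing over pairs of early and late draws yields

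$$
\mathbb E[M^{(0)}M^{(1)}]\ge\frac{\epsilon M^2}{16\lambda}.
$$

The lower bound follows from $M^{(0)}M^{(1)}\le M\min\{M^{(0)},M^{(1)}\}$.

For the upper bound, let $z_{\rm end}$ be the logit after the last round. The minimum is at most the mass of the draws with $\xi z_{\rm end}\le0$. By (11), its expectation is at most $\sum_s\mu_s(\lambda-\lambda_s+C')/(2\lambda)$. For $x\in[M_s,M_{s+1}]$ we have $1+x\le(1+B^2)(1+M_s)$, so

$$
\sum_s\mu_s(\lambda-\lambda_s)\le M\log(1+B^2)+\int_0^M\log\frac{1+M}{1+x}\,dx=O(M).
$$

This proves the upper bound. ∎

Next we consider the pair process on $\{0,1\}^m$. It starts from the uniform policy. At step $r\ge1$, it draws $v_r,v_r'$ independently from its current policy $\pi_r$ and applies (1) with weights $+w,-w$. The lemma shows that a moderately likely opening wins before any opening becomes very likely.

**Lemma B.3.** *Fix $w\in(0,1/4]$ and $\delta\in(0,1)$. There are $C_1>0$ and $C_2\ge3$ such that the following holds for large $m$, with $T=\lceil e^{C_1\sqrt m}\rceil$. With probability at least $1-\delta$, there is an $r\le T$ such that*

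$$
\pi_r(v_r)\ge T^{-C_2}\qquad\text{and}\qquad\max_{v\in\{0,1\}^m}\pi_s(v)\le T^{-4}\quad\text{for all }s\le r.
$$

*Proof.* We first show that some opening is drawn at least $\sqrt T$ times in $T$ steps. Start at the empty prefix and repeatedly move to a child with the larger number of visits. Let $N_h$ be the number of visits at level $h$, so $N_0=2T$. Given $\mathcal G_h$, defined as in the proof of Theorem 3.1, the current prefix is a neutral node with $B=1$ and mass $w^2N_h$.

While $N_h\ge\sqrt T$, this mass is at least $T^{1/4}\ge M_*$ for large $m$. Lemma B.2 and the inequality $-\log(1-x)\le2x$ on $[0,1/2]$ give

$$
\mathbb E[\log(N_h/N_{h+1})\mid\mathcal G_h]\le8C_0/\log T.
$$

Sum these nonnegative decrements until $N_h$ first falls below $\sqrt T$. Markov's inequality gives $\mathbb P(N_m<\sqrt T)\le16C_0m/(\log T)^2$, which is at most $\delta/3$ for large $C_1$.

Choose an integer $K$ with $2^{-K}\le\delta/3$, and put

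$$
\alpha=\sigma(w(K+1)),\qquad j=\lceil4\log T/\log(1/\alpha)\rceil.
$$

Then $j=O(\sqrt m)$, so $j<m$ for large $m$. The *stem* of a draw is its first $m-j$ actions. A draw *returns* if its stem appeared at an earlier step. Let $r$ be the first step at which the winner $v_r$ returns.

Given the past and the event that at least one of the two draws returns, the winner returns with probability at least $1/2$. Thus, except with probability $2^{-K}$, at most $K-1$ steps before $r$ contain a return. Each stem is then visited at most $K+1$ times before step $r$. If also $N_m\ge\sqrt T>K+1$, we must have $r\le T$.

On these events, the logits of the last $j$ levels have absolute value at most $w(K+1)$ under every $\pi_s$ with $s\le r$. Every opening therefore has probability at most $\alpha^j\le T^{-4}$.

Finally, at most $2T$ stems appear in $T$ steps. The probability that some winner returns to a stem of current probability below $T^{-3}$ is thus at most $2/T\le\delta/3$. Outside this event, $\pi_r(v_r)\ge T^{-3}(1-\alpha)^j\ge T^{-C_2}$ for a suitable $C_2$. ∎

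The next lemma is deterministic. It shows that a win cannot help a competitor relative to the winner.

**Lemma B.4.** *Let $y\ne y'$ be prefixes of equal length. Let $u$ be their longest common prefix, with child $u^+$ toward $y$ and child $u^-$ toward $y'$. Suppose an update gives weight $+w$ to a response beginning with $y$ and weight $-w$ to one other response. Then no action probability along $y$ decreases. Moreover, if $\pi(y\mid u^+)$ is multiplied by $\Gamma\ge1$, then $\pi(y')/\pi(y)$ is multiplied by at most $1/\Gamma$.*

*Proof.* Orient the logits along $y$ so that positive values favor $y$. At a prefix where the loser also follows $y$, the two contributions cancel. At the prefix where it leaves $y$, the logit rises by $w$. At later prefixes only the winner contributes. This proves the first claim.

For the second, write

$$
\frac{\pi(y')}{\pi(y)}=\frac{e^{-z_u}\,\pi(y'\mid u^-)}{\pi(y\mid u^+)}.
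$$

We show that the numerator does not increase. If the loser avoids $u^-$, then $\pi(y'\mid u^-)$ is unchanged and $z_u$ does not decrease. Otherwise $z_u$ rises by exactly $w$. Below $u^-$, at most one logit moves in favor of $y'$, namely the one at which the loser leaves $y'$, and it moves by at most $w$. Since $\log\sigma$ is $1$-Lipschitz, $\pi(y'\mid u^-)$ grows by a factor of at most $e^w$. ∎

The last lemma treats learning along one response $y^\star$. Let $z_h$ be the logit of its $h$-th action, oriented toward $y^\star$. Put $p_h=\sigma(z_h)$, $q_h=1-p_h$ and $s_h=\prod_{i\le h}p_i$. Let $\ell(y)$ be the length of the common prefix of $y$ and $y^\star$.

Fix $D\in\{0,\dots,H\}$. In each iteration, the *chain process* draws two responses. If their values of $\ell$ differ and the larger is at least $D$, it applies (1) to $z_1,\dots,z_H$, with weight $+w$ for the larger and $-w$ for the smaller. Otherwise these logits are unchanged. Write $P=s_D$ and $J^\star=s_H$.

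**Lemma B.5.** *Let $w\in(0,1/4]$, and start the chain process at any $z^0\in\mathbb R^H$. Then $P_t$ is nondecreasing, and*

$$
\sum_{t<T}\mathbb E[P_t(1-J_t^\star)]\le\frac3w\Big(\sum_{h>D}e^{-z_h^0}+\sum_{h=1}^H\log\big(1+Te^{-z_h^0}\big)\Big).
$$

*Proof.* Let $b=1-e^{-w}\le w$, and define

$$
\Phi=\sum_{h>D}e^{-z_h}-\sum_{h=1}^Hz_h.
$$

For $h\le D$, the logit $z_h$ never decreases, by the first claim of Lemma B.4. Hence $P_t$ is nondecreasing. The logit rises by $w$ when one response has $\ell\ge D$ and the other has $\ell=h-1$, which has probability $2Ps_{h-1}q_h$. These coordinates contribute at most $-2bP(1-P)$ to the expected change in $\Phi$.

For $h>D$, the logit can change in two ways. First, both responses may have $\ell\ge h-1$ and take different actions at step $h$. This has probability $2s_{h-1}^2p_hq_h$. It raises $z_h$ by $w$, and so lowers $e^{-z_h}-z_h$ by at least $b(e^{-z_h}+1)=b/p_h$.

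Second, exactly one response may have $\ell\ge h-1$. This has probability at most $2s_{h-1}$. That response wins whatever its next action is, so $z_h$ changes by $w(a-p_h)$, where $a$ is Bernoulli with mean $p_h$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expected increase in $e^{-z_h}-z_h$ is at most $w^2e^{-z_h}p_hq_h\le w^2q_h$.

Coordinate $h>D$ thus contributes at most $-2bs_{h-1}^2q_h+2w^2s_{h-1}q_h$. By telescoping,

$$
\sum_{h>D}s_{h-1}q_h=P-J^\star,\qquad 2\sum_{h>D}s_{h-1}^2q_h\ge\sum_{h>D}(s_{h-1}^2-s_h^2)=P^2-(J^\star)^2.
$$

We also have $2P(1-P)+P^2-(J^\star)^2\ge P(1-J^\star)$ and $P-J^\star\le P(1-J^\star)$. Therefore

$$
\mathbb E_t[\Phi_{t+1}-\Phi_t]\le-(b-2w^2)P_t(1-J_t^\star)\le-\frac w3P_t(1-J_t^\star). \tag{12}
$$

It remains to bound the total decrease of $\Phi$. A logit can rise only by $w$, which has probability at most $2p_hq_h$, or by $wq_h$. Using $e^{z_h}=p_h/q_h$ and $e^{wq_h}-1\le q_h(e^w-1)$, the expected increase in $e^{z_h}$ per iteration is at most $3(e^w-1)\le1$. By Jensen's inequality, the expected increase in $z_h$ over $T$ iterations is at most $\log(1+Te^{-z_h^0})$. Hence

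$$
\Phi_0-\mathbb E\Phi_T\le\sum_{h>D}e^{-z_h^0}+\sum_{h=1}^H\log\big(1+Te^{-z_h^0}\big).
$$

Summing (12) over $t<T$ completes the proof. ∎
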